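# The cost of a reference system in multi-copy statistical queries to noisy unitaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-copy statistical query sends an entangled state through $k$ copies of an unknown process and estimates an expectation value. No register is kept aside as a reference. We ask how many copies of a depolarized $n$-qubit unitary are needed to answer one query that does use a reference, and we determine this number at every constant noise rate $\gamma<1$. It is $\frac{2+o(1)}{1-2\gamma}\cdot\frac{n}{\log_2 n}$ for $\gamma<1/2$, it is $\Theta(n^2/\log^3 n)$ at $\gamma=1/2$, and it is $2^{\Theta(\sqrt n)}$ for $\gamma>1/2$. Above these thresholds, one query of inverse-polynomial tolerance suffices. Below them, deciding whether the unitary is symmetric or antisymmetric takes doubly exponentially many queries. Without noise, we locate the transition to within a constant number of copies.

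## 1 Introduction

A common way to study a quantum process is to apply it to half of an entangled state and keep the other half as a reference. The Choi state and the diamond distance are both defined this way. Statistical query models for processes differ on whether a reference is available. Angrisani's model [3] has one, since it queries the Choi state. The model of Wadhwa and Doosti [2] does not.

In their work on noise-tolerant learning [1], Wadhwa and Doosti introduced a stronger oracle, $\mathsf{MQPStat}^k$, which applies $k$ copies of the process in parallel. They used two copies to estimate the rate of global depolarizing noise, and they asked for further separations between multi-copy and single-copy access. Their oracle allows arbitrary entanglement, but every register passes through the unknown, noisy process. This suggests a question: *can copies take the place of a reference, and how many does it take?*

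For general channels it takes exponentially many, as we note in Section 3. Unitaries are different, because $U^{\otimes k}$ leaves some degrees of freedom untouched and the reference can be stored there. Depolarizing noise damages this storage. We show that its effect changes abruptly at rate $1/2$.

### 1.1 Our contributions

**Three regimes:** We determine the number of copies that replaces a reference at every noise rate (Theorem 1). Below rate $1/2$ we obtain the leading constant, and fewer than $n$ copies suffice. Above rate $1/2$ the cost is superpolynomial but subexponential.

**Codes for an unknown noisy unitary:** We transmit the reference through the process itself (Theorem 2). The decoder knows neither the unitary nor which registers were depolarized. As a consequence, every statistical query learner for unitaries that uses a reference can be run with the oracle of [1], with the same number of queries.

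**Matching lower bounds:** One reference-assisted query distinguishes $U^T=U$ from $U^T=-U$. With fewer copies than our threshold, this task takes $\exp(2^{n-o(n)})$ multi-copy queries (Theorem 3). The bound covers all input states and observables.

**Two refinements:** Without noise, the number of queries falls from doubly exponential to one within $O(1)$ copies (Theorem 4). An exponential lower bound also holds for circuits of depth $O(nk)$ (Theorem 5).

These results concern copies, queries and tolerance. We do not claim that the queries can be implemented in polynomial time.

### 1.2 Related work

**Multi-copy statistical queries:** Nietner [4] introduced multi-copy queries for states and used purity to separate two copies from one. Feldman and Ghazi [5] proved a hierarchy for classical $k$-wise queries. We pass from concentration to query lower bounds in the standard way, as in [2].

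**Learning without a reference:** Time-reversal symmetry is a known source of quantum memory lower bounds [6]. The closest result is by Liu et al. [7], who show that certifying it for the circular ensembles takes exponentially many queries unless the experiments are highly entangled. Their lower bound allows only classical memory between uses of the unitary. We use essentially the same ensembles, but allow all $k$ uses to be entangled with each other. Limited parallel access with ancillas is studied in [8].

**Noiseless subsystems:** The multiplicity spaces of $U^{\otimes k}$ were used for communication without a shared frame in [9], and as a substitute for an entangled reference in [10]. Their dimensions are studied in [11]. Our upper bound at $\gamma=0$ is a direct application of this idea. The lower bounds and the treatment of noise are the new parts. Our decoder for $\gamma>1/2$ uses reflections built from sample states, as does the emulator of Marvian and Lloyd [12].

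**Strong converses:** Kondra et al. [13] recently proved the strong converse for antidegradable channels by bounding overlaps between decoders and applying a polynomial method. Our lower bound has the same two steps, and Lemma 10(ii) is a variant of their Proposition 2. Their overlap bound loses a factor of the output dimension for each shared register. Here that factor is $2^n$, which makes the bound trivial. We reduce it to $\sqrt k$ and extend the bound from decoders to arbitrary observables. Lemma 10 also draws on Friedgut's treatment of intersecting families [14] and on polynomial estimates in the style of [15].

### 1.3 Structure of the paper

Section 2 collects known tools. Section 3 defines the problem and states the main theorem. Sections 4 and 5 prove the upper and lower bounds, and Section 6 gives the refinements. Two technical lemmas are proved in the appendices.

## 2 Preliminaries

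We write $N=2^n$, $\log=\log_2$ and $\mathcal U=U(\cdot)U^\dagger$. For operators, $\|\cdot\|$ is the operator norm. The flip on $\mathbb C^N\otimes\mathbb C^N$ is $F$. A *$p$-random subset* contains each element independently with probability $p$. A quantity is *negligible* if it is $n^{-\omega(1)}$. Throughout, $n$ is sufficiently large, and implicit constants may depend on parameters declared fixed.

### 2.1 Schur–Weyl duality

A permutation $\sigma\in\mathfrak S_k$ acts on $k$ registers by an operator $P_\sigma$. For $N\ge k$ this representation of the group algebra is faithful, and
$$(\mathbb C^N)^{\otimes k}=\bigoplus_{\lambda\vdash k}\mathcal Q_\lambda\otimes[\lambda].$$
Here $U^{\otimes k}$ acts on $\mathcal Q_\lambda$, and $\mathfrak S_k$ acts irreducibly on $[\lambda]$. For $W\subseteq[k]$, let $\mathcal A_W$ be the span of $\{P_\sigma:\sigma\in\mathfrak S_W\}$.

Let $d_\lambda=\dim[\lambda]$, and let $d_{\lambda/\mu}$ be the number of standard tableaux of shape $\lambda/\mu$. This is the multiplicity of $[\mu]$ in the restriction of $[\lambda]$. A box $x$ in row $i$ and column $j$ has content $c(x)=j-i$, and
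$$\dim\mathcal Q_\lambda=\frac{d_\lambda}{|\lambda|!}\prod_{x\in\lambda}(N+c(x)).\tag{1}$$

**Lemma 1** (Plancherel growth, cf. [16]). *Adding a box $x$ to $\lambda$ with probability $d_{\lambda+x}/((|\lambda|+1)d_\lambda)$ defines a Markov chain in which $\mathbf E\,c(x)^2=|\lambda|$. From $\mu\vdash m$ it reaches $\beta\vdash k$ with probability*
$$P_{\rm Pl}(\beta\mid\mu)=\frac{m!}{k!}\,\frac{d_\beta\,d_{\beta/\mu}}{d_\mu}.$$

### 2.2 Circular ensembles

Let $J_+=I$ and $J_-=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\otimes I_{N/2}$. Let $\nu_\pm$ be the law of $U=VJ_\pm V^T$ for Haar-random $V\in U(N)$, so that $U^T=\pm U$. Write $|U\rangle\!\rangle=\sum_{x,y}U_{xy}|x\rangle|y\rangle$. On $m$ output-input pairs, define
$$C_m^\pm=\mathop{\mathbf E}_{U\sim\nu_\pm}|U\rangle\!\rangle\langle\!\langle U|^{\otimes m},\qquad G_m^\pm=N^{-m}\prod_{i=1}^m(I\pm F_i)\sum_{\sigma\in\mathfrak S_m}P_\sigma\otimes P_\sigma,$$
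where $F_i$ exchanges output $i$ with input $i$. The operator $G_m^\pm$ is $2^mm!/N^m$ times the projector onto $\mathrm{Sym}^m(\mathrm{Sym}^2\mathbb C^N)$ or $\mathrm{Sym}^m(\wedge^2\mathbb C^N)$, respectively.

**Lemma 2** (Circular moments, cf. [17, 18]). *For $m\le N/2$, the support of $G_m^\pm$ splits into orthogonal components indexed by $\lambda\vdash m$. The operator $C_m^\pm$ has the same support. On component $\lambda$, the operators $C_m^+$ and $C_m^-$ act respectively as*
$$\frac{2^mm!}{\prod_{(i,j)\in\lambda}(N+2j-i)}\qquad\text{and}\qquad\frac{2^mm!}{\prod_{(i,j)\in\lambda}(N+j-2i)}.$$

Each factor in the denominators is within $2m$ of $N$. For $4m^2\le N$, it follows that
$$(1-4m^2/N)\,C_m^\pm\preceq G_m^\pm\preceq(1+4m^2/N)\,C_m^\pm.\tag{2}$$

We also use concentration on $U(N)$ [19, Theorem 5.17]. A function that is $L$-Lipschitz in Hilbert–Schmidt norm deviates from its Haar mean by more than $t$ with probability at most $2e^{-\Omega(Nt^2/L^2)}$.

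### 2.3 Coding tools

**Lemma 3** (Random codes, cf. [20]). *Let $\mathcal N$ be a channel from dimension $d\ge N$ to dimension $d'$ with at most $r$ Kraus operators and $\mathcal N(I/d)=I/d'$. Encode $\mathbb C^N$ by a Haar-random isometry. With the best decoder, the expected entanglement fidelity is at least $1-\sqrt{Nr/d'}$.*

**Lemma 4** (Density matrix exponentiation, cf. [21, 22]). *For fixed $\theta$, a procedure that does not depend on $\sigma$ uses $L$ copies of a state $\sigma$ to implement $e^{-i\theta\sigma}$ with diamond-norm error $O(1/L)$, in any dimension.*

## 3 Oracles and the cost of a reference

Fix a known noise rate $\gamma\in[0,1)$ and put $p=1-\gamma$. The noisy version of $U\in U(N)$ is
$$\mathcal E_U(X)=p\,UXU^\dagger+\gamma\operatorname{Tr}(X)\,I/N.$$
Thus $\mathcal E_U^{\otimes k}$ applies $U$ to a $p$-random subset $T$ of the registers and replaces the others by $I/N$.

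**Definition 1** (Multi-copy oracle [1]). A query to $\mathsf{MQPStat}^k_{\mathcal E}$ with tolerance $\tau$ consists of a state $\rho$ and an observable $O$ on $(\mathbb C^N)^{\otimes k}$, with $\|O\|\le1$. The answer may be any number within $\tau$ of $\operatorname{Tr}(O\,\mathcal E^{\otimes k}(\rho))$.

**Definition 2** (Assisted query). An assisted query consists of a state $\rho$ and an observable $O$ on $\mathbb C^N$ together with a finite-dimensional reference, with $\|O\|\le1$. Its value is $v_U=\operatorname{Tr}(O\,(\mathcal U\otimes\mathrm{id})(\rho))$.

Replacing $\mathcal U$ by $\mathcal E_U$ changes the value to $pv_U+\gamma v_0$, where $v_0=\operatorname{Tr}(O(I/N\otimes\rho_{\rm ref}))$ is known. So when a reference is available, noise costs only a constant factor in tolerance.

**Definition 3** (Cost of a reference). Fix $a>0$ and $\epsilon\in(0,1)$. Let $k_\gamma(n)$ be the least $k$ with the following property. For every assisted query, some adaptive algorithm makes at most $2^n$ queries of tolerance $n^{-a}$ to $\mathsf{MQPStat}^k_{\mathcal E_U}$ and estimates $v_U$ within $\epsilon$. It must succeed with probability at least $2/3$ for every $U$ and every valid oracle.

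**Theorem 1** (Main result). *For all fixed $a$, $\epsilon$ and $\gamma$,*
$$k_\gamma(n)=\begin{cases}\dfrac{2+o(1)}{1-2\gamma}\cdot\dfrac n{\log n},&0\le\gamma<1/2,\\[2mm]\Theta(n^2/\log^3n),&\gamma=1/2,\\[1mm]2^{\Theta(\sqrt n)},&1/2<\gamma<1.\end{cases}$$

Theorem 1 follows from Theorems 2 and 3. They show that it holds for any query budget between $1$ and $\exp(2^{0.99n})$.

No such result holds for general channels. The Werner–Holevo channels $X\mapsto(\operatorname{Tr}(X)I\pm X^T)/(N\pm1)$ give the value $\pm1$ when $F$ is measured on their Choi states. Their $k$-th tensor powers equal $(1\pm1/N)^{-k}\sum_S(\pm1/N)^{|S|}\mathcal T_S$, where $\mathcal T_S$ transposes the registers in $S$ and fully depolarizes the rest. Each $\mathcal T_S$ maps states to states. For $k\le N$, the two channels therefore differ by $O(k/N)$ on every $k$-copy query.

## 4 Sending the reference through the process

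**Theorem 2** (One query suffices). *Fix $\gamma\in[0,1)$ and $\zeta,b>0$. For every assisted query there are a $k$-copy query $(\tilde\rho,\tilde O)$ and a number $h$ such that, for all $U$,*
$$\big|\operatorname{Tr}(\tilde O\,\mathcal E_U^{\otimes k}(\tilde\rho))-h\,(pv_U+\gamma v_0)\big|\le n^{-\omega(1)}.\tag{3}$$
*The parameters are as follows.*

1. *If $\gamma<1/2$, then $k\le(1+\zeta)\frac{2n}{(1-2\gamma)\log n}+2$ and $h=1$.*
2. *If $\gamma=1/2$, then $k=O(n^2/\log^3n)$ and $h\ge n^{-b}$.*
3. *If $\gamma>1/2$, then $k=2^{O(\sqrt n)}$ and $h=1$.*

Taking $b=a/2$ gives the upper bounds in Theorem 1. More generally, one multi-copy query of tolerance $ph\tau/2$ answers an assisted query of inverse-polynomial tolerance $\tau$.

We may assume that the assisted query uses a pure state $\psi$ on $\mathbb C^N\otimes\mathbb C^N$. Indeed, $\rho$ is obtained from a purification of its first marginal by a channel on the reference, and this channel can be absorbed into $O$. We call the first half of $\psi$ the *probe*. The probe occupies one register, and the other registers carry the reference.

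### 4.1 Codes in a multiplicity space

In this subsection, and in the proofs of parts 1 and 2, $k$ counts the registers that carry the reference. Assume $4k^2\le N$ and fix $\alpha\vdash k$.

We encode a state $X$ on $[\alpha]$ as $(I/\dim\mathcal Q_\alpha)\otimes X$. After applying $\mathcal E_U^{\otimes k}$, we measure the Schur–Weyl label $\beta$ and discard $\mathcal Q_\beta$. Let $\mathcal N_\beta$ be the resulting completely positive map from $[\alpha]$ to $[\beta]$. It does not depend on $U$, because $\mathcal E_U=\mathcal U\circ\mathcal E_I$.

**Lemma 5** (The effective channel). *There is a probability distribution $P$ with $\mathcal N_\beta=\sum_{\mu\subseteq\alpha}P(\mu,\beta)\,\mathcal N_{\mu,\beta}$. Each $\mathcal N_{\mu,\beta}$ is a channel that maps $I/d_\alpha$ to $I/d_\beta$ and has at most*
$$r(\mu,\beta)=\binom km d_{\alpha/\mu}\,d_{\beta/\mu}$$
*Kraus operators, where $m=|\mu|$. Under $P$,*
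$$m\sim\mathrm{Bin}(k,p),\qquad P(\mu\mid m)=\frac{d_\mu d_{\alpha/\mu}}{d_\alpha},\qquad P(\beta\mid\mu)\le2P_{\rm Pl}(\beta\mid\mu).$$

*Proof.* Fix the set $T$ of surviving registers, with $|T|=m$. Under $\mathfrak S_T$ we have $[\alpha]=\bigoplus_\mu[\mu]\otimes\mathbb C^{d_{\alpha/\mu}}$. Let $X_\mu$ be the $\mu$-block of $X$ with the second factor traced out.

The marginal on $T$ commutes with every $V^{\otimes m}$, so it is determined by its expectations on $\mathcal A_T$. It therefore equals $\bigoplus_\mu(I/\dim\mathcal Q_\mu)\otimes X_\mu$. After tensoring with $(I/N)^{\otimes(k-m)}$, each summand is still an element of $\mathcal A_T$. The $\mu$-summand thus contributes
$$\frac{\dim\mathcal Q_\beta}{N^{k-m}\dim\mathcal Q_\mu}\;X_\mu\otimes I_{d_{\beta/\mu}}$$
to the output on $[\beta]$. As a map of $X$, this has $d_{\alpha/\mu}d_{\beta/\mu}$ Kraus operators.

Sum these maps over all $T$ of size $m$, with weight $p^m\gamma^{k-m}$. The sum is $\mathfrak S_k$-covariant. By Schur's lemma, it is a scalar $P(\mu,\beta)$ times a channel that maps $I/d_\alpha$ to $I/d_\beta$. Taking the trace at $X=I/d_\alpha$ gives the stated laws of $m$ and $\mu$. By (1), it also gives
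$$P(\beta\mid\mu)=P_{\rm Pl}(\beta\mid\mu)\prod_{x\in\beta/\mu}\Big(1+\frac{c(x)}N\Big)\le e^{k^2/N}P_{\rm Pl}(\beta\mid\mu).\qquad\square$$

For a parameter $K$, let $\alpha$ maximize $d_\alpha$ among diagrams with at most $K$ rows. Schur–Weyl duality for $\mathbb C^K$ gives $K^k=\sum_\lambda d_\lambda q_\lambda$, with multiplicities satisfying $\sum q_\lambda\le\sum q_\lambda^2=\binom{k+K^2-1}k$. Hence
$$d_\alpha\ge K^k(k+1)^{-K^2}.\tag{4}$$
There are at most $(k+1)^K$ diagrams $\mu\subseteq\alpha$. So $P(\mu\mid m)\ge(k+1)^{-2K}$ except with probability $(k+1)^{-K}$. A skew tableau is determined by the row of each entry, so $d_{\alpha/\mu}\le K^{k-m}$. Outside the exceptional event, we obtain
$$d_\mu\ge K^m(k+1)^{-3K^2},\qquad\frac{d_{\alpha/\mu}}{d_\mu}\le K^{k-2m}(k+1)^{3K^2}.\tag{5}$$

**Lemma 6** (From Kraus rank to a query). *Suppose $d_\alpha\ge N$ and $K\log k=o(n)$. Fix $\eta>0$, and call $(\mu,\beta)$ good if $r(\mu,\beta)\le2^{-(1+\eta)n}d_\beta$. Let $\mathcal B$ be a set of diagrams such that the event "$\beta\in\mathcal B$ and $(\mu,\beta)$ is not good" has negligible probability. Then (3) holds with $k+1$ copies and $h=P(\beta\in\mathcal B)$.*

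*Proof.* For each $\beta$, sum the good terms of $\mathcal N_\beta$, if any, and normalize. The result is a channel with at most $(k+1)^K2^{-(1+\eta)n}d_\beta$ Kraus operators. By Lemma 3, a random isometry $\mathbb C^N\to[\alpha]$ has expected entanglement fidelity $1-2^{-\Omega(n)}$ for this channel.

Apply a random Pauli operator before encoding and undo it after decoding. On average this gives a Pauli channel whose identity weight is the entanglement fidelity. So the expected fidelity on $\psi$ is also $1-2^{-\Omega(n)}$. Average over $\beta\in\mathcal B$ with the weights of the good terms, and fix an isometry and a Pauli operator that do at least as well as the mean.

Let $\mathrm{Enc}$ be the resulting encoder. Let $\mathrm{Dec}$ be the trace-nonincreasing map that measures $\beta$, decodes if $\beta\in\mathcal B$, and outputs zero otherwise. The operator
$$\omega=(\mathrm{id}\otimes\mathrm{Dec}\circ\mathcal E_U^{\otimes k}\circ\mathrm{Enc})(\psi)$$
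is positive, has trace $h$, and satisfies $\langle\psi|\omega|\psi\rangle\ge h-\xi$ for a negligible $\xi$. Hence $\|\omega-h\psi\|_1\le2\sqrt\xi$.

Take $\tilde\rho=(\mathrm{id}\otimes\mathrm{Enc})(\psi)$ and $\tilde O=(\mathrm{id}\otimes\mathrm{Dec}^\dagger)(O)$. Then $\|\tilde O\|\le1$, and the value of the query is $\operatorname{Tr}(O(\mathcal E_U\otimes\mathrm{id})(\omega))$. $\square$

The factor $\binom km$ in $r(\mu,\beta)$ accounts for the unknown positions of the noise. We can afford it when $\gamma<1/2$, because then $k=o(n)$. At $\gamma=1/2$ we need the following lemma, which shows that it essentially cancels. Its proof is in Appendix A.

**Lemma 7** (Unknown positions cost little). *Let $\gamma=1/2$ and $K=\lfloor k^{1/10}\rfloor$. Let $j$ be the number of boxes of $\beta/\mu$ in the first $K$ rows. Except with probability $2^{-k^{\Omega(1)}}$,*
$$j\le\lceil k^{1/3}\rceil\qquad\text{and}\qquad r(\mu,\beta)/d_\beta\le K^{k-2m}\,2^{O(k^{1/3}\log k)}.$$

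### 4.2 Proof of Theorem 2

*Part 1.* Take $k=\lceil(1+\zeta)\frac{2n}{(1-2\gamma)\log n}\rceil$ and $K=\lfloor\sqrt k/\log k\rfloor$. Then $\log K=(\frac12-o(1))\log n$, and (4) gives $d_\alpha\ge N$. Except with negligible probability, (5) holds and $m\ge pk-k^{2/3}$. Since $d_\beta\ge d_\mu d_{\beta/\mu}$,
$$\log\frac{r(\mu,\beta)}{d_\beta}\le k+3K^2\log(k+1)-(2m-k)\log K\le-(1+\zeta-o(1))\,n.$$
Apply Lemma 6 with $\eta=\zeta/2$ and with $\mathcal B$ the set of all diagrams.

*Part 2.* Take $k=\lceil Cn^2/\log^3n\rceil$, $K=\lfloor k^{1/10}\rfloor$ and $x=c\sqrt{k\ln k}$, for constants $c,C$ chosen below. Again $d_\alpha\ge N$. Let
$$\mathcal B=\{\beta:\beta_1+\dots+\beta_K\ge k/2+x\}.$$
Since $\beta_1+\dots+\beta_K=m+j$, the moderate deviation estimate for the binomial distribution gives
$$h\ge P(m\ge k/2+x)=k^{-2c^2+o(1)}.$$
Choose $c$ small enough that $h\ge n^{-b}$.

If $\beta\in\mathcal B$, then $2m-k\ge2x-2j$. Outside the exceptional event of Lemma 7, this gives
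$$\log(r(\mu,\beta)/d_\beta)\le-(2-o(1))\,x\log K=-\Theta(c\sqrt C\,n).$$
For large enough $C$, Lemma 6 applies with $\eta=1$.

*Part 3.* We first turn several registers into an approximate erasure channel on $\operatorname{span}\{|1\rangle,\dots,|K\rangle\}$, where $K<N$. The input is placed in one *data* register. The decoder holds a work register with basis $|0\rangle,\dots,|K\rangle$, initialized to $|0\rangle$.

Put $|-_i\rangle=(|0\rangle-|i\rangle)/\sqrt2$. The ideal decoder applies the reflections $I-2|w\rangle\langle w|$, first for $w=U|i\rangle\otimes|-_i\rangle$ with $i=1,\dots,K$, and then for $w=U|-_i\rangle\otimes|i\rangle$ with $i=1,\dots,K$. The two stages act as
$$U|i\rangle\otimes|0\rangle\;\longmapsto\;U|i\rangle\otimes|i\rangle\;\longmapsto\;U|0\rangle\otimes|i\rangle.$$
They fix $|\phi\rangle\otimes|0\rangle$ whenever $\phi$ is orthogonal to $U|1\rangle,\dots,U|K\rangle$. After the data register is discarded, we obtain the erasure channel with erasure probability $\gamma$ and flag $|0\rangle$, up to diamond-norm error $O(K/N)$.

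Each $w$ has the form $U|\phi\rangle\otimes|\chi\rangle$ with $\phi$ and $\chi$ known. To implement its reflection, send $\phi$ in $L$ further registers, and let the decoder prepare $L$ copies of $\chi$. The state $\sigma=\mathcal E_U(|\phi\rangle\langle\phi|)\otimes|\chi\rangle\langle\chi|$ satisfies $\|\sigma-p|w\rangle\langle w|\|\le1/N$. Lemma 4 with $\theta=\pi/p$ then gives the reflection with error $O(1/L+1/N)$. In total, $1+2KL$ registers simulate the erasure channel with error $O(K/L+K/N)$.

Now let $m=\lceil\sqrt n\rceil$, $K=2^m$, $R=\lceil np^{-m}\rceil$ and $L=RmK2^m$. Prepare $R$ copies of $\psi$. Send each probe in one register, and send each reference through $m$ simulated erasure channels. Select the first copy with no erasure flag and measure $O$ on it. If there is no such copy, output $0$.

With ideal erasure channels, the flags are independent of the data, and no copy is selected with probability $(1-p^m)^R\le e^{-n}$. The total simulation error is $O(2^{-m})$. Decoding and measuring form a single measurement with outcomes in $[-1,1]$, which defines $\tilde O$. This proves (3) with $h=1$, using $R(1+m(1+2KL))=2^{O(\sqrt n)}$ registers. $\square$

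## 5 Lower bounds for testing symmetry

Consider the assisted query with a maximally entangled input and $O=F$. Its value is $\langle\!\langle U|F|U\rangle\!\rangle/N=\pm1$ for $U\sim\nu_\pm$. The lower bounds in Theorem 1 therefore follow from the next theorem.

**Theorem 3** (Doubly exponential lower bound). *Fix $\gamma\in[0,1)$, $a>0$ and $\zeta\in(0,1)$. There is $c>0$ for which the following holds. Suppose*
$$k\le\begin{cases}(1-\zeta)\frac{2n}{(1-2\gamma)\log n},&\gamma<1/2,\\ c\,n^2/\log^3n,&\gamma=1/2,\\2^{c\sqrt n},&\gamma>1/2.\end{cases}$$
*Then distinguishing $U\sim\nu_+$ from $U\sim\nu_-$ with probability $2/3$ requires $\exp(2^{n-o(n)})$ queries of tolerance $n^{-a}$ to $\mathsf{MQPStat}^k_{\mathcal E_U}$.*

We assume $4k^2\le N$ throughout. For a query $(\rho,O)$ let $f(U)=\operatorname{Tr}(O\,\mathcal E_U^{\otimes k}(\rho))$, and define
$$\Delta_k=\sup_{\rho,O}\big|\mathbf E_{\nu_+}f-\mathbf E_{\nu_-}f\big|.$$
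We will express this difference through partial transposes of operators built from permutations of the surviving registers. The first lemma shows that two such operators are nearly orthogonal when they share few registers. For an $M\times M$ block matrix $Y$, write $(Y^\Gamma)_{ij}=Y_{ji}$.

**Lemma 8** (Overlap of partial transposes). *Let $Y$ and $Z$ be $M\times M$ block matrices of norm at most $1$, with blocks in $\mathcal A_W$ and $\mathcal A_{W'}$ respectively. Then $\|Y^\Gamma\|\le M$ and*
$$\|(Y^\Gamma)^\dagger Z^\Gamma\|\le M\,k^{|W\cap W'|/2}.$$

*Proof.* The norm of an $M\times M$ block matrix is at most $M$ times the largest norm of a block. This gives the first claim.

For the second, block $(i,l)$ of the product is $\sum_jy_jz_j$, where $y_j=(Y_{ij})^\dagger$ and $z_j=Z_{lj}$. These satisfy $\sum_jy_j^\dagger y_j\preceq I$ and $\sum_jz_jz_j^\dagger\preceq I$.

The subgroup $H=\mathfrak S_{W\setminus W'}$ has index $L\le k^{|W\cap W'|}$ in $\mathfrak S_W$. Write $y_j=\sum_gP_g\,y_{j,g}$, where $g$ runs over left coset representatives and $y_{j,g}\in\mathcal A_{W\setminus W'}$.

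Let $E_H$ delete the coefficients of permutations outside $H$. This map is positive and unital, since it compresses the regular representation to $\ell^2(H)$. Therefore
$$\sum_{j,g}y_{j,g}^\dagger y_{j,g}=E_H\Big(\sum_jy_j^\dagger y_j\Big)\preceq I.$$
Each $y_{j,g}$ commutes with $z_j$. For a unit vector $\phi$, we get
$$\Big\|\sum_jy_jz_j\phi\Big\|\le\sum_g\Big\|\sum_jz_jy_{j,g}\phi\Big\|\le\sum_g\Big(\sum_j\|y_{j,g}\phi\|^2\Big)^{1/2}\le\sqrt L.\qquad\square$$

Now consider families of vectors $u_W$, indexed by the subsets of a set of size at most $k$, that satisfy
$$\|u_W\|\le1,\qquad|\langle u_W,u_{W'}\rangle|\le k^{|W\cap W'|/2}/M.\tag{6}$$
Let $A_p(M)$ be the supremum of $\|\mathbf E_Wu_W\|^2$ over such families, where $W$ is $p$-random. It is at most $1$ and is nonincreasing in $M$.

**Lemma 9** (Reduction to vector families). *We have*
$$\Delta_k\le\frac{8k^2}N+4\sum_{s=1}^kk^{2s}\sqrt{A_p(N^s)}.$$

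*Proof.* Write $F_S=\prod_{i\in S}F_i$ and $Q_T=\sum_{\sigma\in\mathfrak S_T}P_\sigma\otimes P_\sigma$. Condition on the surviving set $T$. Apply (2) to the positive and negative parts of $O$, and then average over $T$. Up to an error of at most $4k^2/N$, the mean $\mathbf E_{\nu_\pm}f$ equals
$$\mathbf E_T\sum_{S\subseteq T}(\pm1)^{|S|}N^{-k}\operatorname{Tr}\big[(O\otimes\rho^{\mathsf T})F_SQ_T\big].$$
The term $S=\emptyset$ cancels in the difference of the two means.

Fix $S$ of size $s\ge1$ and put $M=N^s$. For each injection $\iota:S\to[k]$, fix a permutation $g_\iota$ of $S\cup\iota(S)$ whose inverse agrees with $\iota$ on $S$. Put $W=T\setminus S$, which is a $p$-random subset of $S^c$. Decomposing $\mathfrak S_T$ into right cosets of $\mathfrak S_W$ gives
$$Q_T=Q_W\sum_{\iota(S)\subseteq T}P_{g_\iota}\otimes P_{g_\iota}.$$
Set $O'=P_{g_\iota}O$ and $X=P_{g_\iota}\rho^{\mathsf T}$. These do not depend on $W$, and $\|O'\|\le1$ and $\|X\|_1=1$. The pair $(S,\iota)$ contributes at most $\mathbf E_W|b_W|$ in absolute value to either mean, where
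$$b_W=N^{-k}\operatorname{Tr}[(O'\otimes X)F_SQ_W].$$

On the registers in $S^c$, define
$$\Psi_W(B)=N^{-(k-s)}\sum_{\sigma\in\mathfrak S_W}\operatorname{Tr}(BP_\sigma^{-1})P_\sigma.$$
Its Choi operator is a positive multiple of $Q_W\succeq0$, so it is completely positive. Also $\|\Psi_W(I)\|\le\prod_{i<k}(1+i/N)\le2$. It follows that
$$Y_W=\tfrac12(\mathrm{id}_S\otimes\Psi_W)(O'^{\mathsf T})$$
is an $M\times M$ block matrix of norm at most $1$ with blocks in $\mathcal A_W$.

We claim that $b_W=\frac2M\operatorname{Tr}(XY_W^\Gamma)$. By bilinearity it suffices to check $O'=O_1\otimes O_2$ and $X=X_1\otimes X_2$, split across $S$ and $S^c$. In that case both sides equal
$$N^{-k}\operatorname{Tr}(O_1X_1)\sum_{\sigma\in\mathfrak S_W}\operatorname{Tr}(O_2P_\sigma)\operatorname{Tr}(X_2P_\sigma).$$
Using the singular value decomposition of $X$, we conclude that
$$\big|\mathbf E_{\nu_+}f-\mathbf E_{\nu_-}f\big|\le\frac{8k^2}N+4\sum_{S\ne\emptyset,\ \iota}N^{-|S|}\max_{\|\phi\|=\|\chi\|=1}\mathbf E_W\big|\langle\chi|Y_W^\Gamma|\phi\rangle\big|.\tag{7}$$

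Let $u_W=e^{i\theta_W}Y_W^\Gamma\phi/M$, with phases chosen so that $\langle\chi,u_W\rangle\ge0$. By Lemma 8, this family satisfies (6). Each summand in (7) therefore has the form $\langle\chi,\mathbf E_Wu_W\rangle\le\sqrt{A_p(M)}$. There are at most $k^{2s}$ pairs $(S,\iota)$ with $|S|=s$. $\square$

The three regimes come from the next lemma, which is proved in Appendix B.

**Lemma 10** (Bounds on $A_p$). *For $M\ge e$, put $t=\ln(M/e)/\ln(ek^{3/2})$.*

*(i) If $p<1/2$, then $A_p(M)\le\exp(-t\min\{1,\ln(\gamma/p)\})$.*

*(ii) $A_{1/2}(M)\le\exp\big(-\frac t{2\pi}\min\{1,\frac t{2ek}\}\big)$.*

*(iii) If $p>1/2$, then $A_p(M)\le\mathbf E\,A_{1/2}(Mk^{-j/2})$, where $j\sim\mathrm{Bin}(k,1-2\gamma)$.*

*Proof of Theorem 3.* A query can ignore registers, so we may take $k$ as large as the hypothesis allows. We first show that $\Delta_k\le\tau:=n^{-a}$, using Lemma 9.

If $\gamma>1/2$, then $M=N^s$ gives $t=\Omega(s\sqrt n/c)$. By (i), $A_p(N^s)\le2^{-\Omega(s\sqrt n/c)}$, while $k^{2s}\le2^{2cs\sqrt n}$. For small $c$ we get $\Delta_k\le2^{-\Omega(\sqrt n)}$.

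If $\gamma=1/2$, then $t=\Omega(sn/\log n)$ and $t^2/k=\Omega(s\log n/c)$. By (ii), $A_{1/2}(N^s)\le n^{-\Omega(s/c)}$, while $k^{2s}\le n^{4s}$. For small $c$ we get $\Delta_k\le n^{-a}$.

If $\gamma<1/2$, then $k^{(1-2\gamma)k/2}\le N^{1-\zeta}$. We apply (iii) in two ranges of $s$.

- For $s\ge2/(1-2\gamma)$, every $j\le k$ satisfies $N^sk^{-j/2}\ge N^{s/2}$.
- For the finitely many smaller $s$, we have $j\le(1+\zeta)(1-2\gamma)k$ except with probability $e^{-\Omega(k)}$. In that case $N^sk^{-j/2}\ge N^{\zeta^2s}$.

In both ranges, (ii) applies with $t=\Omega(sk)$. So $A_p(N^s)\le e^{-\Omega(sk)}$ for all $s\ge1$, and $\Delta_k\le e^{-\Omega(k)}$.

It remains to bound the number of queries. For each query, let $\bar f$ be the midpoint of $\mathbf E_{\nu_+}f$ and $\mathbf E_{\nu_-}f$. It is within $\tau/2$ of both. The function $V\mapsto f(VJ_\pm V^T)$ is $4k$-Lipschitz in operator norm, and hence in Hilbert–Schmidt norm. By concentration,
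$$\Pr_{U\sim\nu_\pm}\big[|f(U)-\bar f|>\tau\big]\le\xi:=2e^{-\Omega(N\tau^2/k^2)}.\tag{8}$$

Let the oracle answer $\bar f$ whenever that answer is valid. Fix the algorithm's randomness, and consider the run in which all of its at most $q$ queries receive their midpoint answers. Under either ensemble, the actual run differs from this one with probability at most $q\xi$. The output of this run is wrong for one of the two ensembles. For a uniformly random sign, the success probability is thus at most $1/2+q\xi$. Hence $q\ge1/(6\xi)=\exp(2^{n-o(n)})$. $\square$

## 6 The noiseless window and brickwork instances

Let $D_k=\max_{\lambda\vdash k}d_\lambda$, and let $\kappa(n)$ be the least $k$ with $D_k\ge2^n$.

**Theorem 4** (A transition of constant width). *Let $\gamma=0$ and fix $a>0$. With $\kappa(n)+1$ copies, every assisted query has the same value as some multi-copy query, for all $U$. There is a constant $C$ such that with at most $\kappa(n)-C$ copies, distinguishing $\nu_+$ from $\nu_-$ at tolerance $n^{-a}$ requires $\exp(2^{n-o(n)})$ queries.*

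*Proof.* For the first claim, store the reference in a space $[\lambda]$ with $\lambda\vdash\kappa(n)$ and $d_\lambda\ge N$.

For the second, note that $\mathcal A_W$ is a direct sum of matrix algebras of size at most $D_k$. On each summand, the two partial transposes of $Y_W$ have equal norm, so $\|Y_W^\Gamma\|\le D_k$. By (7), $\Delta_k=O(k^2D_k/N)$.

A diagram with $k$ boxes has at most $\sqrt{2k}+1$ addable boxes, and $\sum_xd_{\lambda+x}=(k+1)d_\lambda$. Therefore $D_{k+1}\ge\frac{\sqrt k}2D_k$. Together with $D_k\le\sqrt{k!}$, this gives $\kappa(n)=\Theta(n/\log n)$. For $k=\kappa(n)-C$, it also gives $D_k\le N(\sqrt k/2)^{1-C}$. So $\Delta_k\le n^{-a}$ when $C$ is large enough. The last two paragraphs of the proof of Theorem 3 now apply. $\square$

**Theorem 5** (Brickwork instances). *In the definition of $\nu_\pm$, replace $V$ by a brickwork circuit of Haar-random two-qubit gates of depth $Cnk$, for a large enough constant $C$. Then Theorem 3 holds with a lower bound of $2^{n-o(n)}$ queries.*

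*Proof.* Baer and Haah [23, Theorem 1.3] show that the operators $\mathbf E\,V^{\otimes t}\otimes\bar V^{\otimes t}$ for depth-$d$ brickwork circuits are within $e^{-\Omega(d)}$ of their Haar values in norm, uniformly in $n$ and $t$.

The function $(f(VJ_\pm V^T)-\mathbf E_{\nu_\pm}f)^2$ is a polynomial whose monomials have equal degree, at most $4k$, in $V$ and $\bar V$. Its coefficients have total absolute value $N^{O(k)}$. By concentration, its Haar mean is $O(k^2/N)$. For large $C$, its brickwork mean is therefore also $O(k^2/N)$. Markov's inequality gives (8) with $\xi=O(k^2/(N\tau^2))$, and the rest of the argument is unchanged. $\square$

## 7 Outlook

Copies of a unitary can replace a reference at every constant depolarizing rate, and polynomially many suffice exactly when the rate is at most $1/2$. Several questions remain.

Our codes for $\gamma\le1/2$ are random, and we do not know whether efficient circuits achieve the same number of copies. The constant in the exponent of $2^{\Theta(\sqrt n)}$ is also open.

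Our hard instance is a testing problem. It would be interesting to find a natural class of circuits whose learnability in diamond distance changes at the same threshold.

Finally, global depolarizing noise leaves a constant fraction of the registers intact, and all three constructions rely on this. Independent noise on each qubit leaves almost none intact. The cost of a reference in that model remains to be determined.

## A Unknown noise positions at the critical rate

*Proof of Lemma 7.* Except with probability $2^{-k^{\Omega(1)}}$, we have $m\ge k/3$ and (5) holds. Fix such a $\mu$. By Lemma 5, we may sample $\beta$ from $P_{\rm Pl}(\cdot\mid\mu)$ at the cost of doubling the failure probabilities.

*The first $K$ rows of $\mu$ are long.* Let $D$ be the relative entropy, in nats, of $(\mu_i/m)_{i\le K}$ from the uniform distribution. Then
$$d_\mu\le\binom m{\mu_1,\dots,\mu_K}\le K^me^{-mD}.$$
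Comparing with (5) gives $mD\le3K^2\ln(k+1)$. By Pinsker's inequality,
$$|\mu_K/m-1/K|=O\big(K\sqrt{(\ln k)/k}\big)=o(1/K).$$
So every box later added to the first $K$ rows has content at least $\mu_K-K\ge k/(4K)$.

*Few boxes are added to these rows.* By Lemma 1 and Markov's inequality, each growth step adds such a box with conditional probability at most $16K^2/k$. Put $j_0=\lceil k^{1/3}\rceil$. A union bound over sets of $j_0$ steps gives
$$\Pr[j\ge j_0]\le(16K^2)^{j_0}/j_0!=2^{-k^{\Omega(1)}}.$$

*The dimension $d_\beta$ is large.* Let $\bar\beta$ be the diagram obtained by deleting the first $K$ rows of $\beta$. A standard tableau of $\beta/\mu$ is determined by its $j$ entries in the first $K$ rows, their row indices, and the relative order of the other entries. Hence
$$d_{\beta/\mu}\le(kK)^j\,d_{\bar\beta}.\tag{9}$$

The weights $w(\beta)=(k+1)^{-K}d_{\bar\beta}^2/|\bar\beta|!$ sum to at most $1$. Indeed, there are at most $(k+1)^K$ choices for the first $K$ rows, and $\sum_{\lambda\vdash l}d_\lambda^2=l!$. Except with probability $(k+1)^{-K}$, we therefore have $P_{\rm Pl}(\beta\mid\mu)\ge(k+1)^{-K}w(\beta)$. Substituting the formula in Lemma 1, and using $|\bar\beta|\le k-m$ and then (9), we obtain
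$$d_\beta\ge(k+1)^{-2K}\binom km\frac{d_\mu d_{\bar\beta}^2}{d_{\beta/\mu}}\ge(k+1)^{-2K}(kK)^{-2j}\binom km d_\mu d_{\beta/\mu}.$$
Together with (5), this gives
$$\frac{r(\mu,\beta)}{d_\beta}\le(k+1)^{2K+3K^2}(kK)^{2j}K^{k-2m}\le K^{k-2m}\,2^{O(k^{1/3}\log k)}.\qquad\square$$

## B Averages of nearly orthogonal families

*Proof of Lemma 10.* Let $(u_W)$ satisfy (6), and suppose first that $p\le1/2$. Put $\ell=\ln(ek^{3/2})$ and $r=p/\gamma$. Let $\chi_i(W)=(\mathbf 1_{i\in W}-p)/\sqrt{p\gamma}$, and define
$$\hat u(B)=\mathbf E_W\Big[u_W\prod_{i\in B}\chi_i(W)\Big],\qquad g(z)=\sum_Bz^{|B|}\|\hat u(B)\|^2.$$
We want to bound $g(0)=\|\mathbf E_Wu_W\|^2$. By Parseval's identity,
$$|g(z)|\le\max\{1,|z|\}^k.\tag{10}$$

Expanding the squares gives
$$g(z)=\sum_{W,W'}\langle u_W,u_{W'}\rangle\prod_ih_z(\mathbf 1_{i\in W},\mathbf 1_{i\in W'}),$$
where
$$h_z(1,1)=p^2+zp\gamma,\qquad h_z(1,0)=h_z(0,1)=p\gamma(1-z),\qquad h_z(0,0)=\gamma^2+zp\gamma.$$
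At $z=-r$ these three values are $0$, $p$ and $\gamma-p$. Moving to $z=-r+w$ changes each by at most $|w|/4$. Using (6) and summing one coordinate at a time,
$$|g(-r+w)|\le\frac1M\Big(1+\frac{(\sqrt k+3)|w|}4\Big)^k\le\frac eM\qquad\text{for }|w|\le k^{-3/2}.\tag{11}$$

*(i)* Here $r<1$. The automorphism $\varphi(y)=(y-r)/(1-ry)$ of the unit disc satisfies $\varphi(r)=0$ and $|\varphi(y)+r|\le2|y|$. So $|g\circ\varphi|$ is at most $1$ on the unit disc, and at most $e/M$ on the disc of radius $r_0=k^{-3/2}/2$.

If $r\le r_0$, then $g(0)\le e/M\le e^{-t}$. Otherwise, Hadamard's three-circles theorem gives
$$g(0)\le(e/M)^{\ln(1/r)/\ln(1/r_0)}\le e^{-t\ln(\gamma/p)}.$$

*(ii)* Here $r=1$. Put $\delta=\min\{1,t/(2ek)\}$. We claim that $|g(z)|\le e^{-t/2}$ whenever $|z+1|\le\delta$.

If $\delta\le k^{-3/2}$, this follows from (11). Otherwise, apply the three-circles theorem around $-1$ with radii $k^{-3/2}<\delta<e\delta$. On the outer circle, (10) gives $|g|\le e^{e\delta k}\le e^{t/2}$. The inner circle has interpolation weight $1/\ln(e\delta k^{3/2})\ge1/\ell$. On the middle circle, and hence inside it,
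$$|g|\le(e/M)^{1/\ell}e^{t/2}=e^{-t/2}.$$

The disc $|z+1|\le\delta$ contains an arc of the unit circle of length at least $2\delta$. On the rest of the unit circle, $|g|\le1$. Since $\ln|g|$ is subharmonic, $\ln g(0)\le-\delta t/(2\pi)$.

*(iii)* For $p>1/2$, a $p$-random set can be sampled as $J\cup X$, where $J$ is $(1-2\gamma)$-random and $X$ is a uniform subset of the complement of $J$. For fixed $J$, the family $X\mapsto u_{J\cup X}$ satisfies (6) with $Mk^{-|J|/2}$ in place of $M$. By convexity,
$$\|\mathbf E_Wu_W\|^2\le\mathbf E_J\,A_{1/2}(Mk^{-|J|/2}).$$
The claim follows because $|J|$ is stochastically dominated by $\mathrm{Bin}(k,1-2\gamma)$ and $A_{1/2}$ is nonincreasing. $\square$
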